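# Zero-Order One-Point Optimization over Networks with a Shared Environment: Minimax Rates and a Quartic Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ networked agents that minimize the average of their expected costs $\mathbb E f_i(x,S)$, $x\in\mathbb R^d$. The average is smooth and strongly convex. Each agent sees one value of its own cost per round, with additive noise of variance at most $\sigma^2$. The environment $S$ is redrawn in every round and is never observed. When all queries carry independent noise of constant variance, the squared error after $T$ rounds is at best of order $d/\sqrt{nT}$.

We show that a network can do much better when its agents share the environment, even if their costs are unknown and unrelated. If $S\in[0,1]^m$ and the costs are $\beta$-smooth in $S$, the minimax squared error is, up to logarithms and beyond an explicit transient,
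$$
\frac1T+\frac{d(\sigma+T^{-\nu})}{\sqrt{nT}}+\frac{d}{n^2\sqrt T},\qquad \nu=\min\Big\{\frac\beta m,\frac12\Big\}.
$$
The last term corresponds to a speedup of $n^4$ rather than $n$. We also determine the minimax regret, for which the speedup is $n^2$. Finally, without additive noise, $2m+2$ agents attain the first-order rate $O(1/T)$ on almost every smooth instance.

## 1 Introduction

Zero-order methods optimize a function from its values. If a stochastic cost can be evaluated twice under the same randomness, subtraction removes the noise, and smooth strongly convex problems are solved at rate $1/T$. If the randomness changes after every query, the classical rate is $1/\sqrt T$. This one-point situation arises whenever a query is a physical action in a changing system.

A network makes many queries at once, and its agents often face the same conditions, such as a common interferer or load. They query different functions, so subtracting one agent's reading from another's is useless in general. We determine how much of the advantage of two-point feedback the network can nevertheless recover.

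### 1.1 Problem Description

We study the problem of Mhanna and Assaad (2022):
$$
\min_x\ \mathcal F(x)=\frac1n\sum_{i=1}^n\mathbb E f_i(x,S).
$$
Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. In round $k$, agent $i$ plays $z_{i,k}\in2\mathbb B$ and observes
$$
\tilde f_{i,k}=f_i(z_{i,k},S_k)+\zeta_{i,k}.
$$
It then exchanges messages with its neighbors. The functions $f_i$ and the law of $S$ are unknown.

Let $x^*$ be the minimizer and $\hat x_T$ the network's estimate after $T$ rounds. We measure the error and the regret by
$$
D_T=\mathbb E\|\hat x_T-x^*\|^2,\qquad R_T=\max_i\ \mathbb E\sum_{k=1}^T\big(\mathcal F(z_{i,k})-\mathcal F(x^*)\big).
$$
The regret is charged at the actions actually played.

### 1.2 Function Classes

- $\mathcal C_{smo}$ contains the twice continuously differentiable functions on $2\mathbb B$ whose value, gradient and Hessian have norm at most $1$.
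- $\mathcal C_{sc}$ contains the $\lambda$-strongly convex functions on $2\mathbb B$ whose minimizer lies in $\mathbb B$. Here $\lambda\in(0,1/8]$ is fixed.
- $\mathcal C^\beta$ is the Hölder unit ball on $[0,1]^m$. The partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $1$. Those of top order are Hölder in the sup norm, with exponent $\beta+1-\lceil\beta\rceil$ and constant $1$.

| Feedback | Setting | Squared error | Source |
|---|---|---|---|
| One-point | Centralized | $\Theta(1/\sqrt T)$ | Shamir (2013) |
| One-point | Distributed | $O(1/\sqrt T)$ | Mhanna and Assaad (2022) |
| First-order | Distributed | $O(1/T)$ | Pu and Nedić (2021) |
| One-point | Shared $S$, worst case | $\tilde\Theta\big(1/T+1/(n^2\sqrt T)\big)$ | Theorems 5, 6 |
| One-point | Shared $S$, generic, $n\ge2m+2$ | $O(1/T)$ | Theorem 7 |

*Table 1. Rates for fixed $d$. The last two rows take $\sigma=0$ and costs that are sufficiently smooth in $S$.*

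### 1.3 Related Work

Flaxman et al. (2005) analyze the spherical one-point estimator. Jamieson et al. (2012) and Shamir (2013) prove lower bounds of order $1/\sqrt T$. Akhavan et al. (2020) and H. Zhang et al. (2026) treat higher smoothness in $x$. These lower bounds give every query fresh, independent noise.

Mhanna and Assaad (2022) combine a one-point estimator with gradient tracking. They obtain the rate $O(1/\sqrt T)$ and compare it with the centralized lower bounds. Their model distinguishes $S$ from $\zeta$, but their analysis bounds both through one second moment. Akhavan et al. (2021) treat distributed optimization under adversarial noise. Recent work obtains speedups linear in $n$, for adversarial bandits (Qiu et al., 2026) and for two-point nonconvex optimization (Wang et al., 2026).

Noise cancellation in zero-order optimization usually evaluates the same function twice (Agarwal et al., 2010; Duchi et al., 2015). Residual feedback (Y. Zhang et al., 2022) subtracts the previous reading, which does not cancel a freshly drawn environment.

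Several of our tools come from elsewhere:

- Predicting one unit's noise from other units underlies synthetic controls (Abadie et al., 2010), half-sibling regression (Schölkopf et al., 2016) and nearest-neighbor methods for latent factor models (Dwivedi et al., 2022).
- Nonparametric control variates accelerate Monte Carlo integration when the random input is observed (Leluc et al., 2025).
- The proofs use an Occam-type union bound (Blumer et al., 1987), Johnson–Lindenstrauss sketches, barycentric spanners (Awerbuch and Kleinberg, 2004) and Whitney's embedding argument in its almost-everywhere form (see Sauer et al., 1991).

To our knowledge, the minimax rate for one-point optimization in a shared hidden environment was not known.

### 1.4 Contributions

We give matching upper and lower bounds on $D_T$ and $R_T$ in terms of $n,d,\sigma$ and $T$, up to logarithms. The local costs need not be convex or similar, and they need not share a minimizer. The readings need not determine $S$.

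The upper bound has two steps. First, a random half of the agents stays unperturbed and matches the current round to earlier ones. This predicts the readings of all but logarithmically many agents. Second, each prediction residual is split into amplitude bands, and each band is differentiated with its own perturbation radius. This handles the exceptional agents, whose identities are unknown and may change in every round. The first step alone gives the term $d/(n\sqrt T)$. The second lowers it to the optimal $d/(n^2\sqrt T)$.

### 1.5 Notation

Norms are Euclidean for vectors and operator norms for matrices. For $y\in\mathbb R^n$ and a set $I$ of agents, $y_I$ is $y$ with the coordinates outside $I$ set to zero. We write $\ell=\log(3nT)$. The constants $c,C>0$ depend at most on $\lambda,m,\beta$, except in Theorem 7 and its proof.

### 1.6 Basic Assumptions

**Assumption 1** (on the graph). The graph is undirected and connected, with diameter $\Delta$. A rooted breadth-first spanning tree is fixed. A message crosses one edge per round.

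**Assumption 2** (on the objective function). $\mathcal F\in\mathcal C_{sc}$.

**Assumption 3** (on the local functions). Each $f_i$ is measurable, and $f_i(\cdot,s)\in\mathcal C_{smo}$ for every $s$.

**Assumption 4** (on the randomness). The sequences $(S_k)$ and $(\zeta_k)$, with $\zeta_k\in\mathbb R^n$, are i.i.d. They are independent of each other and of the algorithm's random choices. Moreover, $\mathbb E\zeta_{i,k}=0$ and $\mathbb E\zeta_{i,k}^2\le\sigma^2\le1$.

These assumptions hold throughout. They allow $S$ to be a list of independent private environments. Sharing enters through the quantity $\delta_r$ defined next.

## 2 Distributed Noise-Cancellation Method

Fix integers $r,N\ge1$. For $x\in\mathbb B$, let $Y_0,Y_1,\dots$ be independent copies of the vector $(f_i(x,S)+\zeta_i)_{i\le n}$. Define the dictionary
$$
\mathcal D(Y_1,\dots,Y_K)=\Big\{\sum_{l=1}^rw_lY_{t_l}:\ 1\le t_l\le K,\ w_l\in[-1,1]\cap N^{-1}\mathbb Z\Big\}
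$$
and the recurrence error
$$
\delta_r(N)^2=\sup_{x\in\mathbb B}\frac1n\,\mathbb E\operatorname{dist}^2\big(Y_0,\mathcal D(Y_1,\dots,Y_N)\big).
$$
This measures how well a new round can be assembled from $r$ old ones. Since $0\in\mathcal D$, we always have $\delta_r(N)\le2$. Put
$$
q=\big\lceil16\log\big(3n^2(6N^2)^r\big)\big\rceil,\qquad p=\min\{q/n,1\}.
$$

**Assumption 5** (on the tuning). The algorithm is given $\delta=\delta(N)$ such that $\sqrt N\,\delta(N)$ is nondecreasing and
$$
\max\{\delta_r(N),\sigma,p^{3/2}\}\le\delta(N)\le2.
$$

The choice $\delta\equiv2$ is always valid.

With $M=\sqrt N+64d$, define the thresholds and radii
$$
\tau_j=\frac{2^j\delta}{\sqrt p},\qquad J=\min\{j\ge0:\tau_j\ge1\},
$$
$$
\rho^2=\frac d{M\sqrt{np}},\qquad\gamma_0^2=\frac{d\delta}{M\sqrt n},\qquad\gamma_j=\rho\tau_j\quad(1\le j\le J).
$$
Since $\tau_0\ge p\ge1/n$, we have $J\le\lceil\log_2n\rceil$.

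Let $\psi$ be the odd function with $\psi'(u)=\min\{1,(2-|u|)_+\}$. Set
$$
c_{-1}=0,\qquad c_j(u)=\tau_j\psi(u/\tau_j)\quad(0\le j<J),\qquad c_J(u)=u.
$$
The *bands* $\psi_j=c_j-c_{j-1}$ satisfy $\sum_{j=0}^J\psi_j(u)=u$.

### 2.1 The Algorithm

Start from $x_0=0$. Stage $t\ge0$ uses $x=x_t$ and $N=N_t=\lceil(1+\lambda)^t\rceil$.

1. **Archive.** All agents play $x$ for $2N$ rounds. Let $\mathcal D$ be the dictionary of these $2N$ reading vectors.
2. **Split.** Each agent joins $I_1$ or $I_2$ by a fair coin. It also draws its own column of a $q\times n$ matrix $G$ with independent $\mathcal N(0,1/q)$ entries.
3. **Probe.** For each $I\in\{I_1,I_2\}$ and $0\le j\le J$, run $N$ rounds of the following kind. Agents in $I$ play $x$ and read $Y_I$. Each agent $i\notin I$ plays $x+\gamma_j\Phi_i$, with a fresh $\Phi_i$ uniform on the unit sphere. Using a fixed rule for ties, select
$$
\hat y\in\arg\min_{y\in\mathcal D}\|G(Y_I-y_I)\|.
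$$
Let $b_i$ be the projection of $\hat y_i$ onto $[-1,1]$, and set
$$
g=\frac d{n\gamma_j}\sum_{i\notin I}\psi_j(\tilde f_i-b_i)\,\Phi_i.\tag{1}
$$
4. **Update.** Let $\hat g$ be $1/N$ times the sum of (1) over all probing rounds. Let $x_{t+1}$ be the projection of $x_t-\hat g$ onto $\mathbb B$.

The draws in step 2 can be made at the start of the stage. The sketches $GY_I$ of archive and probing rounds are sums over agents, so they are added up along the tree. The root finds $\hat y$ from these sketches and returns its $r$ indices and weights. Each agent computes $b_i$ from its own archive.

No action within a stage depends on these messages, so they can be pipelined. Each link carries $O(q)$ numbers per round and two $d$-vectors per stage. A stage lasts at most $(2J+4)N+4\Delta$ rounds, and the agents play $x$ while waiting. The estimate $\hat x_T$ is the output of the last completed stage.

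### 2.2 Convergence Results

Fix a stage and condition on $x$. Let $\mathcal H$ contain the archive, the split and $G$. For a probing round, let $Y$ be the vector that would have been read if every agent had played $x$. Put
$$
e_i=Y_i-b_i,\qquad W_I=\mathbb E\Big[\frac1n\sum_{i=1}^n\min\{e_i^2/\tau_0^2,1\}\,\Big|\,\mathcal H\Big].
$$

**Lemma 1.** $\mathbb EW_I^2\le(42p)^2$ for $I\in\{I_1,I_2\}$.

Proof: See Appendix B.1.

**Lemma 2.** $\mathbb E\|\hat g-\nabla\mathcal F(x)\|^2\le C(J+1)^2\mathcal E(N)$, where $C$ is absolute and
$$
\mathcal E(N)=\frac{1+d/n}N+\frac{d\,\delta(N)(\sqrt N+d)}{\sqrt n\,N}.
$$

Proof: See Appendix A.

**Theorem 3.** Under Assumptions 1–5, $x_t\to x^*$ almost surely, and
$$
\mathbb E\|x_{t+1}-x^*\|^2\le C\log^2(2n)\,\mathcal E(N_t),
$$
where $C$ depends only on $\lambda$. If $\delta\ge\sqrt p$ in every stage, the logarithmic factor can be omitted.

Proof: See Appendix C.

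With $\delta\equiv2$ we recover the usual rate $\tilde O(1/T+d/\sqrt{nT})$ for an arbitrary environment.

### 2.3 Convergence Rate

#### 2.3.1 The Minimax Rate

**Assumption 6** (on the environment). $S\in[0,1]^m$, and $f_i(x,\cdot)\in\mathcal C^\beta$ for all $i$ and $x$.

The law of $S$ is arbitrary. Put $\nu=\min\{\beta/m,1/2\}$ and $r=\binom{m+\lceil\beta\rceil-1}{m}$.

**Lemma 4.** Under Assumption 6, there is $C_0=C_0(m,\beta)\ge1$ such that
$$
\delta_r(N)\le C_0\big(\sigma+N^{-\nu}\sqrt{\log 3N}\big).
$$

Proof: See Appendix B.2.

Assumption 5 therefore holds for
$$
\delta(N)=\min\Big\{2,\ C_0\big(\sigma+N^{-\nu}\sqrt{\log3N}\big)+p^{3/2}\Big\}.\tag{2}
$$
Define
$$
\mathcal R=\frac1T+\frac{d(\sigma+T^{-\nu})}{\sqrt{nT}}+\frac d{n^2\sqrt T}.
$$

**Theorem 5.** Let Assumption 6 hold and use (2). If $T\ge d^2$ and $T\ge C\ell(\Delta+1)$, then $D_T\le C\ell^5\mathcal R$.

Proof: See Appendix D.1.

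**Theorem 6.** Let $T\ge d^2$ if $2\beta\le m$, and $T\ge d^6$ otherwise. For every algorithm, even one with instantaneous unlimited communication, some instance satisfying Assumptions 2–4 and 6 has $D_T\ge c\ell^{-2}\mathcal R$.

Proof: See Appendix D.2.

The proof explains each term. The first remains even if the functions $f_i(\cdot,S_k)$ are revealed after every round. The second remains if $S_k$ is revealed. The third is already present when a single agent is noisy and all others are noiseless.

#### 2.3.2 A Generic Case

For fixed $n$, the worst-case rate is still $1/\sqrt T$. The instances responsible for this are exceptional.

**Theorem 7.** Let $\sigma=0$, $S\in[0,1]^m$ and $n\ge2m+2$. There is an algorithm, given the horizon $T$, with the following property. Suppose that the $f_i$ are $C^\infty$ on a neighborhood of $2\mathbb B\times[0,1]^m$. For Lebesgue-almost every $v_1,\dots,v_n\in\mathbb R^m$ with $\|v_i\|_1\le1$, the algorithm has $D_T=O(1/T)$ on the costs
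$$
f_i(x,s)+\langle v_i,s\rangle.
$$
The implied constant depends on the instance, and the algorithm does not know the $v_i$.

Proof: See Appendix D.3.

The added terms can be arbitrarily small, and they do not change $x^*$.

### 2.4 Regret Bound

Large radii are costly when actions are charged. We therefore replace $p^{3/2}$ by $p^{1/2}$ in (2), which leaves a single band. Define
$$
\mathcal Q=d(\sigma+T^{-\nu})\sqrt{T/n}+\frac{d\sqrt T}n.
$$

**Theorem 8.** Under Assumption 6, this tuning gives
$$
R_T\le C\ell^2(\mathcal Q+d^2+\Delta).
$$
Conversely, if $T\ge n^2d^2$, every algorithm has $R_T\ge c\ell^{-2}\mathcal Q$ on some instance satisfying Assumptions 2–4 and 6. The minimax regret is thus $\tilde\Theta(\mathcal Q)$ for $T\ge n^2(d+\Delta)^2$.

Proof: See Appendix E.

## 3 Examples

We give two analytical examples with $\sigma=0$. No numerical experiments are reported.

First, let the costs of $n$ radio links depend on the random position $S\in[0,1]^3$ of an interferer, with $\beta=2$. For fixed $d$, the number of rounds needed to reach $D_T\le\varepsilon$ is
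$$
\tilde O\Big(\Delta+\frac1\varepsilon+\frac1{n^4\varepsilon^2}\Big).
$$
Without cancellation, the bound has $1/(n\varepsilon^2)$ as its last term. A network of size $n\asymp T^{1/4}$ thus has error $\tilde O(1/T)$ instead of $\tilde O(T^{-5/8})$.

Second, let $f_i(x,s)=\langle A_i(x),\varphi(s)\rangle$ for $r$ unknown features $\varphi(s)$, such as shared channel gains. The argument of Appendix B.2 with a single cell gives $\delta_r(N)^2\le2r/N$. In the range of $T$ of Theorem 5, Theorem 3 then yields
$$
D_T=\tilde O\Big(\frac1T+\frac{d\sqrt r}{\sqrt n\,T}+\frac{d\,r^{3/2}}{n^2\sqrt T}\Big).
$$
This bound is polynomial in $r$ and does not depend on the dimension of $S$.

## 4 Conclusion

Additive noise and a shared environment have different costs in one-point optimization. A network reduces the first only by averaging, but it can cancel most of the second. We determined the resulting error and regret up to logarithms.

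The method needs an upper bound on the recurrence error, and its dictionary search takes time $N^{O(r)}$. Removing these two requirements and finding the exact logarithmic factors remain open.

## Appendix A. Estimated Gradient

We prove Lemma 2 using Lemma 1. Since $np\ge1$ and $p^{3/2}\le\delta\le2$,
$$
\rho\le\tfrac18,\qquad\gamma_0\le1,\qquad\gamma_j\le\rho\tau_j\quad(0\le j\le J),\qquad\rho^2p^2\le\gamma_0^2\le\mathcal E(N).\tag{3}
$$
For $1\le j\le J$ we have $\tau_j<2$, so $\gamma_j\le2\rho$. All actions therefore lie in $2\mathbb B$.

The definition of the bands gives the following properties.

- $0\le\psi_j'\le1$, and $\psi_j'$ is $(3/\tau_j)$-Lipschitz.
- $\psi_0(u)=u$ for $|u|\le\tau_0$.
- For $j\ge1$, $\psi_j(u)=0$ when $|u|\le\tau_j/2$.
- For $j<J$, $|\psi_j|\le2\tau_j$.

**Bias.** Consider a round of type $(I,j)$, and condition on $\mathcal H,S,\zeta$. This fixes $e$, because $\hat y$ uses only unperturbed readings. For $\|z\|\le\gamma_j$, put
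$$
u_i(z)=e_i+f_i(x+z,S)-f_i(x,S),\qquad\phi_{ij}(z)=\psi_j(u_i(z)).
$$
Agent $i$ contributes $\frac d{n\gamma_j}\phi_{ij}(\gamma_j\Phi_i)\Phi_i$ to (1). By the divergence theorem, as in Flaxman et al. (2005), the mean of this vector is $1/n$ times the average over $\gamma_j\mathbb B$ of
$$
\nabla\phi_{ij}(z)=\psi_j'(u_i(z))\,\nabla f_i(x+z,S).\tag{4}
$$

Let $\chi_i=\mathbf 1\{|e_i|\ge\tau_0/4\}$. Then
$$
\frac1n\sum_i\mathbb E[\chi_i\mid\mathcal H]\le16W_I.\tag{5}
$$
We have $|u_i(z)-e_i|\le\gamma_j\le\tau_j/8$. Hence $\chi_i=0$ implies $\phi_{i0}=u_i$ and $\phi_{ij}\equiv0$ for $j\ge1$. In all cases, (4) differs from its value at $0$ by at most $\gamma_j+3\gamma_j/\tau_j$. Combining these facts,
$$
\big\|\nabla\phi_{ij}(z)-\psi_j'(e_i)\nabla f_i(x,S)\big\|\le\gamma_0\mathbf 1\{j=0\}+5\rho\chi_i.
$$

Given $\mathcal H$ and $I$, the law of $(S,e)$ does not depend on $j$. Also $\sum_j\psi_j'=1$, and each agent lies outside exactly one of $I_1,I_2$. Summing over $I$, $j$ and $i\notin I$ gives
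$$
\big\|\mathbb E[\hat g\mid\mathcal H]-\nabla\mathcal F(x)\big\|\le\gamma_0+80(J+1)\rho\,(W_{I_1}+W_{I_2}).
$$
By Lemma 1 and (3), the expected square of this is at most $C(J+1)^2\mathcal E(N)$.

**Variance.** By (4), $\|\mathbb E[g\mid\mathcal H,S,\zeta]\|\le1$. The $\Phi_i$ are independent, so
$$
\mathbb E\|g\|^2\le1+\frac{d^2}{n\gamma_j^2}V_j,\qquad V_j=\frac1n\,\mathbb E\sum_{i\notin I}\phi_{ij}(\gamma_j\Phi_i)^2.\tag{6}
$$
Note that $|e_i|\le2+|\zeta_i|$.

For $j\ge1$ we have $|\phi_{ij}|\le3\tau_j\chi_i+|\zeta_i|$. For $j=J$ this uses $\tau_J\ge1$. Since $\sigma^2\le\delta^2\le p\tau_j^2$, inequality (5) and Lemma 1 give $V_j\le Cp\tau_j^2$. The last term of (6) is then at most
$$
\frac{Cd^2p}{n\rho^2}=\frac{CdMp^{3/2}}{\sqrt n}\le\frac{CdM\delta}{\sqrt n}.
$$

For $j=0$ we claim that
$$
\psi_0(e_i)^2\le16\min\{e_i^2,\tau_0^2\}+4\zeta_i^2.
$$
This is immediate when $J\ge1$. When $J=0$ we have $\tau_0\ge1$, and either $|e_i|\le4$ or $|e_i|\le2|\zeta_i|$.

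Taylor's formula and $\mathbb E\Phi_i\Phi_i^{\mathsf T}=\mathrm{Id}/d$ give
$$
\mathbb E\big(u_i(\gamma_0\Phi_i)-e_i\big)^2\le2\gamma_0^2/d+\gamma_0^4/2.
$$
Since $\psi_0$ is $1$-Lipschitz and $p\tau_0^2=\delta^2$, we obtain $V_0\le C(\delta^2+\gamma_0^2/d+\gamma_0^4)$. Using $d\le M$, the last term of (6) is at most $C(dM\delta/\sqrt n+d/n)$.

Thus $\mathbb E\|g\|^2\le CN\mathcal E(N)$ for every type of round. The $2(J+1)N$ probing rounds are independent given $\mathcal H$. The expected conditional variance of $\hat g$ is therefore at most $C(J+1)\mathcal E(N)$. ∎

## Appendix B. Stochastic Noise

### B.1 Proof of Lemma 1

For $z\in\mathbb R^n$, let $\|z\|_{(q)}$ be its norm after the $q$ coordinates of largest absolute value are deleted. For fixed $z$, each of the following inequalities fails with probability at most $e^{-q/16}$:
$$
\|z\|_{(q)}^2\le4\|z_I\|^2,\qquad\|z_I\|^2\le2\|Gz_I\|^2,\qquad\|Gz_I\|^2\le2\|z_I\|^2.\tag{7}
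$$

The last two are Chernoff bounds for a chi-square variable with $q$ degrees of freedom. For the first, assume $\|z\|_{(q)}>0$. Let $a$ be the $q$-th largest $z_i^2$, and put $\omega_i=\min\{z_i^2/a,1\}$. Then $\sum_i\omega_i\ge q$ and $a\sum_i\omega_i\ge\|z\|_{(q)}^2$. The multiplicative Chernoff bound gives
$$
\mathbb P\Big(\sum_{i\in I}\omega_i<\frac14\sum_i\omega_i\Big)\le e^{-q/16}.
$$
Since $\|z_I\|^2\ge a\sum_{i\in I}\omega_i$, the first inequality follows.

The pair $(I,G)$ is independent of $Y$ and of the archive, and $|\mathcal D|\le(6N^2)^r$. By the choice of $q$, (7) holds for all $z=Y-y$ with $y\in\mathcal D$, outside an event $B$ of probability at most $n^{-2}$. Let $y^\circ$ be a point of $\mathcal D$ nearest to $Y$. Outside $B$,
$$
\|Y-\hat y\|_{(q)}^2\le8\|G(Y-\hat y)_I\|^2\le8\|G(Y-y^\circ)_I\|^2\le16\operatorname{dist}^2(Y,\mathcal D).
$$

Since $|f_i|\le1$, the projection defining $b_i$ gives $|e_i|\le|Y_i-\hat y_i|+2|\zeta_i|$. Each deleted coordinate contributes at most $1/n$ to $W_I$. Therefore
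$$
W_I\le p+\frac{32A+8\sigma^2}{\tau_0^2}+\mathbb P(B\mid\mathcal H),\qquad A=\frac1n\mathbb E\big[\operatorname{dist}^2(Y,\mathcal D)\mid\mathcal H\big].
$$

Define $A_1$ and $A_2$ like $A$, using the two halves of the archive. They are independent, their means are at most $\delta^2$, and $A\le\min\{A_1,A_2\}$. Hence $\mathbb EA^2\le\mathbb E[A_1A_2]\le\delta^4$. Minkowski's inequality now gives
$$
(\mathbb EW_I^2)^{1/2}\le p+40p+1/n\le42p.\qquad∎
$$

### B.2 Proof of Lemma 4

Let $\varphi:[0,1]^m\to\mathbb R^r$ be any measurable map, and let $S_0,\dots,S_N$ be i.i.d. For each $j\ge0$ with $2^{jm}\le N$, partition the cube into dyadic cells of side $2^{-j}$. Call level $j$ *successful* if
$$
\varphi(S_0)=\sum_lw_l\varphi(S_{t_l}),\qquad|w_l|\le1,\tag{8}
$$
for at most $r$ indices $t_l\ge1$ whose points lie in the cell of $S_0$. Let $h$ be the smallest successful side length, with $h=2$ if no level succeeds.

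In each cell, consider the feature vectors of those points among $S_0,\dots,S_N$ that lie in it. Select from them a basis of their span with maximal volume, breaking ties uniformly at random. By Cramer's rule, every other feature vector in the cell is a combination of this basis with coefficients in $[-1,1]$.

At most $r2^{jm}$ indices are selected, and level $j$ succeeds unless the index $0$ is among them. By exchangeability, $\mathbb P(h>2^{-j})\le r2^{jm}/N$. If $K$ is the finest level, then
$$
\mathbb Eh^{2\beta}\le2^{-2\beta K}+\frac{4^\beta r}N\sum_{j=0}^K2^{j(m-2\beta)}.\tag{9}
$$
The right side is $O(N^{-2\nu}\log3N)$. It is $O(1/N)$ when $2\beta>m$.

Now let $\varphi$ list the $r$ monomials of degree less than $\beta$. The weights in (8) reproduce the Taylor polynomial of $f_i(x,\cdot)$ at $S_0$. Hence, simultaneously for all $i$,
$$
\Big|f_i(x,S_0)-\sum_lw_lf_i(x,S_{t_l})\Big|\le Ch^\beta.
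$$
When $h=2$ this holds with $w=0$. Rounding the weights to $N^{-1}\mathbb Z$ adds at most $r/N$. The weights and indices are independent of the additive noise, which therefore adds at most $(r+1)\sigma^2$ to the mean square. Together with (9), this proves the lemma. ∎

## Appendix C. Proof of Convergence

The map $x\mapsto x-\nabla\mathcal F(x)$ is $(1-\lambda)$-Lipschitz and fixes $x^*$. Let $E_t=(\mathbb E\|x_t-x^*\|^2)^{1/2}$, and let $\bar J$ bound $J$ over all stages. By Lemma 2,
$$
E_{t+1}\le(1-\lambda)E_t+C(\bar J+1)\sqrt{\mathcal E(N_t)}.
$$

By Assumption 5, $N^{3/2}\mathcal E(N)$ is nondecreasing. For $s\le t$ this implies
$$
\sqrt{\mathcal E(N_s)}\le2(1+\lambda)^{t-s}\sqrt{\mathcal E(N_t)}.
$$
Also $E_0\le1$ and $(1-\lambda)^{t+1}\le2/N_t\le2\sqrt{\mathcal E(N_t)}$. Unrolling the recursion gives
$$
E_{t+1}\le C(\bar J+1)\sqrt{\mathcal E(N_t)}\sum_{s\ge0}(1-\lambda^2)^s.
$$

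We can take $\bar J=\lceil\log_2n\rceil$, or $\bar J=0$ if $\delta\ge\sqrt p$. This proves the bounds of Theorem 3. Since $N_t$ grows geometrically, $\sum_tE_t^2<\infty$, which gives almost sure convergence. ∎

## Appendix D. Convergence Rate

### D.1 Proof of Theorem 5

At most $C\ell$ stages start by round $T$, and the condition on $T$ ensures that stage $0$ is completed. Let $N$ be the batch size of the last completed stage. Summing the stage lengths gives $T\le C\ell(N+\Delta)$. The condition on $T$, with a large enough constant, then gives $cT/\ell\le N\le T$.

Since $d\le\sqrt T$,
$$
\frac{\sqrt N+d}N\le\frac{C\ell}{\sqrt T},\qquad\delta(N)\le C\big(\sigma+\ell T^{-\nu}+\ell^{3/2}n^{-3/2}\big).
$$
Finally, $d/(nT)\le dT^{-\nu}/\sqrt{nT}$ because $\nu\le1/2$. Substituting into Theorem 3 finishes the proof. ∎

### D.2 Proof of Theorem 6

We use Assouad's method, as in Shamir (2013). Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $\theta^a$ be $\theta$ with coordinate $a$ flipped. Let $P_\theta$ be the law of the transcript. Suppose that
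$$
\frac1d\sum_{a=1}^d\mathrm{KL}(P_\theta\|P_{\theta^a})\le\frac18\quad\text{for all }\theta.\tag{10}
$$
By Pinsker's inequality, the average total variation distance is at most $1/4$. Every estimator then gets an expected fraction of at least $3/8$ of the signs wrong. With probability at least $1/4$ this fraction is at least $1/8$. Thus, for every $\alpha>0$,
$$
\mathbb P\big(\|\hat x-\alpha\theta\|^2\ge\alpha^2/8\big)\ge1/4.\tag{11}
$$

**A Gaussian experiment.** Let $\chi$ be a smooth radial cutoff with a fixed profile and values in $[0,1]$. It equals $1$ on $\frac12\mathbb B$ and vanishes outside $\mathbb B$. For $0<h\le1$, put
$$
\pi_\theta(x)=c_1h\langle\theta,x\rangle\chi(x/h).
$$
For a small absolute constant $c_1\le1/8$, the value, gradient and Hessian of $\pi_\theta$ have norm at most $1/8$.

Give $wn$ agents the cost $\frac18\|x\|^2-\pi_\theta(x)$, and the others the cost $\frac18\|x\|^2$. The average is $\frac18$-strongly convex, with minimizer $4c_1wh\theta$. Adding functions of $s$ alone does not move the minimizer.

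Suppose that the readings of those $wn$ agents carry independent Gaussian errors with variances $v_{i,k}$, where $\sum_{i,k}v_{i,k}^{-1}\le\mathcal I$. For every $x$,
$$
\sum_a\big(\pi_\theta(x)-\pi_{\theta^a}(x)\big)^2\le4c_1^2h^4/d.
$$
By the chain rule, the left side of (10) is at most $2c_1^2h^4\mathcal I/d^2$ for every adaptive algorithm. If $\mathcal I\ge d^2$, choose $h^2=d/\sqrt{\mathcal I}$. Then (11) gives
$$
\mathbb P\big(\|\hat x-x^*\|^2\ge c\,w^2d/\sqrt{\mathcal I}\big)\ge1/4.\tag{12}
$$

We now obtain the terms of $\mathcal R$ one at a time. Except in the first case, we take $\zeta=0$.

**1. Additive noise.** If $\sigma>0$, take independent $\zeta_{i,k}\sim\mathcal N(0,\sigma^2)$, $w=1$ and $\mathcal I=nT/\sigma^2$. This gives $D_T\ge c\,d\sigma/\sqrt{nT}$.

**2. One noisy agent.** Take $w=1/n$. Let agent $1$ carry $\pi_\theta$, and add $s_1/4$ to its cost. Let the first coordinate of $S$ be Gaussian with mean $1/2$ and variance $1/(8\log200T)$, clipped to $[0,1]$.

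With probability at least $0.99$, no clipping occurs in $T$ rounds. On that event the transcript agrees with the Gaussian experiment with $\mathcal I=CT\ell$. Hence
$$
D_T\ge\frac{c\,d}{n^2\sqrt{T\ell}}.
$$

**3. Unresolved environment.** Suppose $2\beta\le m$. Let $S$ be uniform on the cube, and put
$$
\varrho_k=\min\Big\{1,\min_{l\ne k,\ l\le T}\|S_k-S_l\|_\infty\Big\},\qquad t_0=\tfrac12(100T^2)^{-1/m}.
$$
Since $\mathbb P(\varrho_k\le t)\le T(2t)^m$, all $\varrho_k$ exceed $t_0$ with probability at least $0.99$. Summing over the dyadic scales between $t_0$ and $T^{-1/m}$ gives
$$
\mathbb E\big[\varrho_k^{-2\beta}\mathbf 1\{\varrho_k>t_0\}\big]\le C\ell T^{2\nu}.
$$
By Markov's inequality, with probability at least $0.98$,
$$
\min_k\varrho_k>t_0,\qquad\sum_k\varrho_k^{-2\beta}\le C\ell T^{1+2\nu}.\tag{13}
$$

Let $\kappa$ be a smooth function on $\mathbb R^m$, equal to $1$ on $[-\frac12,\frac12]^m$ and supported in $(-1,1)^m$. Let $j_0$ be the least integer with $2^{1-j_0}\le t_0$. Take $w=1$, and add to the cost of agent $i$ the function
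$$
H_i(s)=\eta\sum_{j=0}^{j_0}2^{-j\beta}\sum_{u\in\{0,\dots,2^j\}^m}\xi_{i,j,u}\,\kappa(2^js-u).
$$
The coefficients $\xi_{i,j,u}$ are independent standard Gaussians, drawn once as part of the instance.

There are at most $CnT^2$ coefficients, so $\max|\xi|\le C\sqrt\ell$ with probability at least $0.99$. At each of the $O(\ell)$ levels, at most $2^m$ bumps overlap at any point. Each level therefore has Hölder norm at most $C\eta\max|\xi|$. For $\eta=c\ell^{-3/2}$, with probability at least $0.99$ all the $H_i$ have Hölder norm at most $1/4$, and the instance is admissible.

Condition on a sequence $(S_k)$ satisfying (13). For each $k$, choose $j$ with $\varrho_k/4<2^{-j}\le\varrho_k/2$ and a lattice point $u$ nearest to $2^jS_k$. This bump equals $1$ at $S_k$ and vanishes at every other $S_l$.

Condition also on the coefficients of all bumps that were not chosen. Up to fixed offsets, the readings now have independent Gaussian errors with variances at least $\eta^2(\varrho_k/4)^{2\beta}$. So (12) applies with $\mathcal I=Cn\ell^4T^{1+2\nu}$.

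Overall, the error event in (12) occurs on an admissible instance with probability at least $0.98/4-0.01$. Some fixed admissible instance therefore has
$$
D_T\ge\frac{c\,dT^{-\nu}}{\ell^2\sqrt{nT}}.
$$

**4. Sampling the environment.** Take $f_i(x,s)=\frac18\|x\|^2-\frac18x_1s_1$. Let the first coordinate of $S$ be Bernoulli with mean either $\frac12$ or $\frac12+\frac1{4\sqrt T}$. The two minimizers are $1/(8\sqrt T)$ apart. The relative entropy of the second law of $(S_1,\dots,S_T)$ with respect to the first is at most $1/4$. Le Cam's two-point argument gives $D_T\ge c/T$.

These four cases prove the theorem when $2\beta\le m$. If $2\beta>m$, the term left uncovered is $d/(\sqrt n\,T)$. It is at most $1/T$ when $n\ge d^2$. Otherwise $n^{3/2}\le d^3\le\sqrt T$, so it is at most $d/(n^2\sqrt T)$. ∎

### D.3 Proof of Theorem 7

Divide the readings by two, so that Assumptions 2 and 3 hold with $\lambda/2$. From now on $f_i$ denotes the modified, rescaled cost. Put $H^i(x,s)=(f_j(x,s))_{j\ne i}$.

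**The other agents determine each reading.** Let $s,s'$ range over an open neighborhood of the cube, and write $v=(v_j)_j\in\mathbb R^{mn}$. For $s\ne s'$, the equation $H^i(x^*,s)=H^i(x^*,s')$ imposes $n-1$ independent linear conditions on $v$. Its solutions $(v,s,s')$ form a manifold of dimension $mn+2m-(n-1)<mn$. The projection of this manifold to $v$ has measure zero.

The same argument applies to the equation $\partial_sH^i(x^*,s)u=0$ with $\|u\|=1$. So for almost every $v$, each $H^i(x^*,\cdot)$ is an injective immersion.

For such $v$, the map $(x,s)\mapsto(x,H^i(x,s))$ embeds a neighborhood of the compact set $\{x^*\}\times[0,1]^m$. Hence there are a ball $U$ around $x^*$ and smooth compactly supported functions $\Psi_i$ such that
$$
f_i(x,s)=\Psi_i\big(x,H^i(x,s)\big),\qquad x\in U,\ s\in[0,1]^m.
$$

**An estimator on $U\cap\mathbb B$.** Record $N$ rounds at $x$. Then, for each $i$, run $N$ rounds in which only agent $i$ perturbs its action, with radius $\gamma=N^{-1/2}$. Send all readings to the root.

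Let $H$ be the current readings of the other agents, and let $H_1,\dots,H_N$ be their archived readings. Minimize $\sum_t|w_t|\,\|H_t-H\|^m$ subject to
$$
\sum_tw_tP(H_t)=P(H)\quad\text{for all polynomials }P\text{ of degree less than }m.
$$
Let $b_i$ be the corresponding combination of agent $i$'s archived readings, projected onto $[-1,1]$. If the constraints are infeasible, let $b_i=0$.

By Taylor's formula for $\Psi_i$, the residual $e_i=f_i(x,S)-b_i$ is bounded by a constant times the optimal value. Apply (8) and (9) with $\beta=m$, taking for $\varphi(s)$ the monomials in $H^i(x,s)$ of degree less than $m$. Since $H^i$ is Lipschitz in $s$, we get $|e_i|\le Ch^m$, and so $\mathbb Ee_i^2\le C/N$.

Given the archive, the vectors $\frac d\gamma(\tilde f_i-b_i)\Phi_i$ are independent across rounds, with bias at most $\gamma$. Their unconditional second moment is at most $2d^2(\mathbb Ee_i^2/\gamma^2+1)\le C$. Averaging over rounds and agents estimates $\nabla\mathcal F(x)$ with mean squared error at most $C/N$, uniformly on $U\cap\mathbb B$.

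**Localization.** Spend half of the rounds on $\lceil8\log T\rceil$ independent runs of the algorithm of Section 2.1, with $r=1$ and $\delta\equiv2$. For large $T$, Theorem 3 shows that each output is within $T^{-1/8}$ of $x^*$ with probability at least $3/4$. By Hoeffding's inequality, a majority of them are, with probability at least $1-1/T$.

Choose an output $\tilde x$ that is within $2T^{-1/8}$ of a majority of the outputs, or any output if there is none. On the good event, the set
$$
\mathcal K=\mathbb B\cap(\tilde x+3T^{-1/8}\mathbb B)
$$
contains $x^*$, and it lies in $U$ for large $T$.

In the remaining rounds, run projected gradient descent on $\mathcal K$ from $\tilde x$, with the new estimator and the geometric batch sizes of Section 2.1. Appendix C applies with $\mathcal E(N)=1/N$, and the last completed batch has size at least $cT$. The mean squared error is thus $O(1/T)$ on the good event. The complement contributes at most $4/T$. ∎

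## Appendix E. Regret Analysis

**Upper bound.** Here $\delta\ge\sqrt p$, so $J=0$. Every action in stage $t$ satisfies
$$
\mathcal F(z)-\mathcal F(x^*)\le\|x_t-x^*\|^2+\gamma_0^2.
$$
By Theorem 3, (3) and the monotonicity of $N^{3/2}\mathcal E(N)$, the expectation of the right side is at most $C\mathcal E(N_t)$.

Each round costs at most $2$. The waiting rounds therefore cost $O(\ell\Delta)$ in total, and the other rounds of the stages with $N_t<d^2$ cost $O(d^2)$.

There are $O(\ell)$ remaining stages, and each has $N_t\le CT$. Since $\sqrt N\delta(N)$ is nondecreasing, each costs at most
$$
CN_t\mathcal E(N_t)\le C\big(d+d\sqrt{N_t/n}\;\delta(N_t)\big)\le C\big(d+\sqrt\ell\,\mathcal Q\big).
$$
Summing proves the upper bound.

**Lower bound.** By strong convexity, the average of an agent's actions is an estimator with mean squared error at most $2R_T/(\lambda T)$. Cases 1 and 3 of Appendix D.2 therefore give the first term of $\mathcal Q$, up to the factor $c\ell^{-2}$. When $2\beta>m$, case 3 is not needed, because $d/\sqrt n\le d\sqrt T/n$.

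For the last term, use case 2 with $\pi_\theta(x)$ replaced by $h\langle\theta,x\rangle$, where
$$
h^2=\frac{c_2nd}{\sqrt{T\ell}}.
$$
Since $T\ge n^2d^2$, we have $h\le1/8$ for small $c_2$, and the instance is admissible. Its minimizer is $x^*=\alpha\theta$ with $\alpha=4h/n$, and $\mathcal F(z)-\mathcal F(x^*)=\frac18\|z-x^*\|^2$.

Stop the algorithm just before $\sum_k\|z_{1,k}\|^2$ would exceed $3T\alpha^2$, and output $0$ in that case. Otherwise output the average of agent $1$'s actions. For the stopped algorithm in the unclipped Gaussian experiment, the left side of (10) is at most
$$
\frac{C\ell h^2T\alpha^2}{d^2}=16Cc_2^2,
$$
which is at most $1/8$ for small $c_2$. By (11), and allowing for clipping, the output has squared error at least $\alpha^2/8$ with probability at least $0.24$.

Consider that event. If the algorithm was stopped, the original run satisfies
$$
\sum_k\|z_{1,k}-x^*\|^2\ge\frac12\sum_k\|z_{1,k}\|^2-T\alpha^2\ge\frac{T\alpha^2}2.
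$$
If it was not stopped, Jensen's inequality bounds the same sum below by $T\alpha^2/8$. Hence, for some $\theta$,
$$
R_T\ge cT\alpha^2\ge\frac{c\,d\sqrt T}{n\sqrt\ell}.\qquad∎
$$
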